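# Trading passes for accuracy in variance-reduced gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** CheapSVRG replaces the full gradient of SVRG by a sampled surrogate. It was shown to converge linearly down to an error floor, assuming bounded gradients and bounded iterates. We remove the floor and both assumptions, and study the best accuracy obtainable from a given number of gradients.

Consider an average of $n$ smooth convex functions with condition number $\kappa$, where $m=n/\kappa$ is large. We give a sampled surrogate with which, in the long run, each pass over the data multiplies the error by $O\big(\frac{\log\log m}{m\log m}\big)$. No randomized first-order method can beat the order $\frac1{m\log m}$. For shorter runs, we determine the minimax error up to a universal constant factor per pass. Midway through the $j$th pass it is $\Theta(1)^j m^{-j}/j!$ in natural units, so optimal convergence is initially superlinear. We also find the shape of the drop in error around the end of the $j$th pass, whose critical window has width $m^{-1/(j+1)}$ passes.

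## 1 Introduction

Fitting a model to $n$ data points commonly leads to the problem

$$\min_{w\in\mathbb R^p}F(w):=\frac1n\sum_{i=1}^n f_i(w),\tag{1}$$

where each $f_i$ is convex and $L$-smooth, and $F$ is $\gamma$-strongly convex. Cost is measured in evaluations of atomic gradients $\nabla f_i$. Any $n$ evaluations count as one *pass*.

Stochastic gradient descent (SGD) has cheap steps but a sublinear rate. SVRG [2] has a linear rate but spends a whole pass at the start of each epoch. Shah, Asteris, Kyrillidis and Sanghavi [1] proposed a compromise, CheapSVRG, which replaces that pass by an average of $s$ sampled gradients. For $T$ epochs of length $K$ and step size $\eta$, their main theorem states that

$$\mathbb E[F(\tilde w_T)-F(w^\star)]\le\rho^T\big(F(\tilde w_0)-F(w^\star)\big)+\frac{(2\eta/s+\zeta/K)\max\{\xi,\xi^2\}}{(1-4L\eta)(1-\rho)}.$$

Here $\xi$ bounds all atomic gradients, and $\zeta$ bounds the summed distances of the iterates from $w^\star$. Their factor $\rho$ is at best of order $\sqrt{\kappa/K}$, where $\kappa=L/\gamma$. They leave the removal of $\zeta$ open, and ask more broadly how a fixed gradient budget should be spent. We study this question when $n\gg\kappa$, the regime in which full gradients dominate the cost of SVRG.

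**Contributions.** Write $m=n/\kappa$.

- *(i)* We introduce StaggeredSVRG. It keeps the inner loop of CheapSVRG and forms the surrogate from stored gradients that are renewed at staggered random times. It needs neither $\xi$ nor $\zeta$, has no floor, and contracts the error by $O\big(\frac{\log\log m}{m\log m}\big)$ per pass. We prove that this factor is optimal among all randomized methods, up to the $\log\log m$ (Theorem 4.1).
- *(ii)* We prove matching complexity bounds that have the exact leading term and identify both second-order terms (Theorem 4.2). The constants are universal, and the number of passes may grow with $m$. This yields the minimax error as a function of the budget (Corollary 4.3).
- *(iii)* Along the way, we analyze the unmodified CheapSVRG without $\xi$ and $\zeta$ (Proposition 4.4).

## 2 Related work

Harikandeh et al. [3] analyze SVRG with growing sampled batches, assuming bounded iterates and bounded variance. Frostig et al. [4] study a streaming version. Lei and Jordan [5, 6] dispense with boundedness by using the gradient variance $\sigma^2$ at the optimum. Their method SCSG needs $\tilde O(\min\{n,\sigma^2/(\gamma\epsilon)\}+\kappa)$ gradients. Proposition 4.4 is a result of the same kind, and we claim little novelty for it.

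Tuned SGD attains error $O(\sigma^2/(\gamma N))$ from $N$ gradients after a transient [7]. Jiang and Pananjady [8] give instance-dependent refinements for population objectives. These rates do not exploit the finiteness of the sum.

For $\kappa\gtrsim n$, acceleration [10] essentially matches the lower bound $\Omega(n+\sqrt{n\kappa}\log(1/\epsilon))$ of Woodworth and Srebro [11]. For $n\gg\kappa$, the closest work is by Hannah, Liu, O'Connor and Yin [9]. They tune SVRG to contract by $O(m^{-1/2})$ in an epoch of at least two passes. Their lower bound is of order $m^{-2}$ per pass and covers oblivious linear iterative methods. These bounds fix the complexity in that class up to a constant, but leave a polynomial gap in the contraction per pass. Theorem 4.1 improves both sides and shows that the exponent is $-1$. Peng, Tang and Jia [12] prove randomized lower bounds, up to constants in the complexity, for the larger Polyak–Łojasiewicz class.

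Several of our tools are borrowed. The gradient table comes from SAG and SAGA [13, 14]. The surrogate is a Horvitz–Thompson estimator [15], and sampling noisier entries more often goes back to Neyman [16]. We use a replace-one argument as in algorithmic stability [17], applied to sampling schedules; see [18] for the stability of SVRG with respect to data. Splitting a hard instance into blocks and hiding information in high dimension are standard in lower bounds [11, 19].

## 3 Our variance reduction scheme

Given a snapshot $\tilde w$ and a surrogate $\tilde\mu$ for $\nabla F(\tilde w)$, the *inner loop* sets $w_0=\tilde w$ and

$$w_k=w_{k-1}-\eta\big(\nabla f_{i_k}(w_{k-1})-\nabla f_{i_k}(\tilde w)+\tilde\mu\big),\tag{2}$$

with independent uniform indices $i_k$. In CheapSVRG, $\tilde\mu$ averages $\nabla f_i(\tilde w)$ over a uniform set of $s$ indices, and the next snapshot is the mean of $w_0,\dots,w_{K-1}$.

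**Our scheme.** We store a past gradient $y_i$ of each component. Each epoch will halve the error, and a private clock decides when $y_i$ is overwritten.

A *clock* has an integer parameter $j\ge1$ and an integer period $\ell\ge j$. It rings at times $t_1<t_2<\cdots$. Put $t_0=0$ and $X_q=q\ell-t_q$. If it has rung $q$ times before the integer time $t$, then it rings at $t$ with probability

$$h=\min\{1,\ 2^{-x/2},\ j2^{-x}\},\qquad x=(q+1)\ell-t-\tfrac34X_q.\tag{3}$$

Since $h=1$ for $x\le0$, induction gives $X_q\ge0$. Thus $X_q$ measures how early the $q$th ring was.

Each index independently draws a period from a common law, a shift $U$ uniform on $\{0,\dots,j-1\}$, and a clock. Epoch $t$ corresponds to time $t+U$ on that clock. Let $h_{i,t}$ be the ringing probability of index $i$ in epoch $t$. Let $\tau_{i,t}$ be the last earlier epoch in which $y_i$ was overwritten, or $0$ if there is none. Define

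$$R_{i,t}=2^{t-\tau_{i,t}},\qquad \beta=\min\Big\{1,\frac{\log_2m}{T}\Big\},\qquad \pi_{i,t}=\min\Big\{1,\max\Big\{h_{i,t},\frac{256\,T R_{i,t}^{1-\beta}}m\Big\}\Big\}.\tag{4}$$

> **Algorithm 1: StaggeredSVRG**
>
> **Input:** $\tilde w_1$, a table $(y_i)$, $j$, $T$, and the law of the periods. Set $\eta=1/(72L)$ and $K=\lceil1728\kappa\rceil$.
>
> For $t=1,\dots,T$:
>
> 1. For each $i$, draw a uniform number in $[0,1]$. Put $i$ in $\mathcal S_t$ if it is at most $\pi_{i,t}$. The clock of $i$ rings if it is at most $h_{i,t}$.
> 2. Set $\tilde\mu_t=\frac1n\sum_i y_i+\frac1n\sum_{i\in\mathcal S_t}(\nabla f_i(\tilde w_t)-y_i)/\pi_{i,t}$.
> 3. For each clock that rang, set $y_i\leftarrow\nabla f_i(\tilde w_t)$.
> 4. Run (2) from $(\tilde w_t,\tilde\mu_t)$. Choose $\tilde w_{t+1}$ uniformly from $w_0,\dots,w_{K-1}$.
>
> **Output:** $\tilde w_{T+1}$.

The random choices belonging to one index form its *schedule*. Schedules do not depend on the functions, so they can be drawn in advance. We redraw them until their cost fits the budget. If a draw fits with probability at least $1/2$, this at most doubles the expectation of any nonnegative error. All our budgets therefore hold with certainty.

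The shifts ensure that only about a $1/j$ fraction of the entries are near their greatest age at once. This lets the error fall by a factor of order $jm$, rather than $m$, between renewals. The extra sampling in (4) controls the dependence between the iterates and the set of old entries.

## 4 Convergence analysis

**Notation.** Logarithms are in base 2. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\Theta(1)$ lies between two such constants. Put

$$m=n/\kappa,\qquad\Lambda=\log m,\qquad J=\Lambda/(10\log\Lambda),\qquad F^\star=F(w^\star).$$

Except in Proposition 4.4 and Lemma 4.5, **$m$ exceeds a sufficiently large universal constant**.

**Assumptions.** We use only the following two.

**Assumption 1.** Each $f_i$ is convex and has an $L$-Lipschitz gradient.

**Assumption 2.** $F$ is $\gamma$-strongly convex.

Convexity of the components is also used in [1], through the variance inequality of [2].

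For $\Delta\ge\sigma^2/L>0$, let $\mathcal F$ contain all such problems, in any dimension, with

$$F(0)-F^\star\le\Delta,\qquad\frac1n\sum_i\|\nabla f_i(w^\star)\|^2\le\sigma^2.$$

Write $N_0=\kappa\log(L\Delta/\sigma^2)$. Let $\mathcal E(N)$ be the minimax value of $\mathbb E[F(\hat w)-F^\star]$ over $\mathcal F$, for randomized algorithms making at most $N$ queries. A query chooses $(i,w)$ adaptively and receives $f_i(w)$ and $\nabla f_i(w)$. All lower bounds assume $\kappa\ge6$.

### 4.1 Guarantees

**Theorem 4.1 (Convergence).** *Let $P\ge\log m$. Under Assumptions 1–2, Algorithm 1 with restarts uses at most $Pn$ gradients and returns $\hat w$ with*

$$\mathbb E[F(\hat w)-F^\star]\le\Big(\frac{C\log\log m}{m\log m}\Big)^{P}\big(F(0)-F^\star\big).$$

*Conversely, for $\sigma^2=L\Delta$,*

$$\mathcal E(Pn)\ge\Big(\frac c{m\log m}\Big)^P\Delta.$$

We make two remarks.

- *(i)* The upper bound has no additive term, and the algorithm needs neither $\sigma$ nor $\Delta$.
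- *(ii)* For $\epsilon\le\Delta m^{-2\log m}$, reducing a gap $\Delta$ to $\epsilon$ takes $(1+o(1))\,n\log(\Delta/\epsilon)/\log m$ gradients in the worst case, as $m\to\infty$. The leading constant is exactly one.

The next theorem resolves the individual passes. It is proved in Appendices A and B.

**Theorem 4.2 (Complexity).** *For an integer $j\ge1$ and a real $0<a\le j$, put $b=1/(ma^j)$.*

*(a) Let $j\le J$ and $m^{-1/j}\le a\le1/32$. Suppose that $j\le\Lambda^{1/4}$ or $a+b\ge1/\Lambda$. Algorithm 1, warm-started by CheapSVRG, reaches expected error $\frac{\sigma^2}L\big(\frac{Ca}{jm}\big)^j$ on $\mathcal F$ with at most*

$$n(j-a+b)+CN_0\quad\text{gradients}.$$

*(b) Any algorithm with expected error at most $\frac{\sigma^2}L\big(\frac{ca}{jm}\big)^j$ on $\mathcal F$ needs at least $(n-\kappa)(j-a)$ queries. If $Cm^{-1/j}\le a\le1$, it needs at least*

$$n(j-a+b)+cN_0\quad\text{queries}.$$

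**Corollary 4.3 (Minimax error).** *Suppose $N_0\le\sqrt{n\kappa}$.*

*(a) For every integer $1\le j\le J$,*

$$\mathcal E\big((j-\tfrac12)n\big)=\frac{\sigma^2}L\cdot\frac{\Theta(1)^j}{j!\,m^j}.$$

*(b) Let $1\le j\le\Lambda^{1/4}$, $|\theta|\le\frac12$ and $\omega=m^{-1/(j+1)}$. Then*

$$\mathcal E\big((j+\theta)n\big)=\frac{\sigma^2}L\cdot\frac{\Theta(1)^j}{j!\,m^j}\cdot\begin{cases}|\theta|^j,&\theta\le-\omega,\\ \omega^j,&|\theta|\le\omega,\\ 1/(m\theta),&\theta\ge\omega.\end{cases}$$

The warm start uses the following bound.

**Proposition 4.4 (Unmodified CheapSVRG).** *Let $n\ge2$, $1\le s\le n$, $\eta\le1/(9L)$, and*

$$\nu=\frac{n-s}{s(n-1)},\qquad\rho=\frac3{\eta\gamma K}+9\eta L+8\kappa\nu.$$

*The expected gap $\varphi_t$ after epoch $t$ satisfies $\varphi_t\le\rho\varphi_{t-1}+4\nu\sigma^2/\gamma$. If $\rho<1$, then*

$$\varphi_T\le\rho^T\varphi_0+\frac{4\nu\sigma^2}{\gamma(1-\rho)}.$$

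### 4.2 Proof of Theorem 4.1

We treat the inner loop, the clocks, the outer loop and the restarts in turn. Define

$$Q(w,w')=\langle\nabla F(w)-\nabla F(w'),w-w'\rangle,$$

$$D(w,w')=\max\Big\{\gamma\|w-w'\|^2,\ \frac1{nL}\sum_i\|\nabla f_i(w)-\nabla f_i(w')\|^2\Big\}.$$

Strong convexity and co-coercivity give $D\le Q$. Strong convexity, inequality (8) of [2], and convexity give

$$\tfrac12D(w,w^\star)\le F(w)-F^\star\le Q(w,w^\star).\tag{5}$$

**Inner loop.** We compare two runs that use the same indices.

**Lemma 4.5.** *Run (2) from $(\tilde w,\nabla F(\tilde w)+e)$ and from $(\tilde w',\nabla F(\tilde w')+e')$, with $\eta\le1/(9L)$. Then*

$$\frac1K\sum_{k=0}^{K-1}\mathbb E\,Q(w_k,w_k')\le\rho_0D(\tilde w,\tilde w')+\frac2\gamma\|e-e'\|^2,\qquad\rho_0=\frac3{2\eta\gamma K}+\frac{9\eta L}2.$$

*Proof.* Put $d_k=w_k-w_k'$, $Q_k=Q(w_k,w_k')$ and $D_0=D(\tilde w,\tilde w')$. The difference of the two update directions has three terms:

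- $\nabla f_i(w_k)-\nabla f_i(w_k')$;
- the centered version of $\nabla f_i(\tilde w')-\nabla f_i(\tilde w)$;
- $e-e'$.

Its conditional second moment is therefore at most $3(LQ_k+LD_0+\|e-e'\|^2)$. Also, $2|\langle e-e',d_k\rangle|\le Q_k+\|e-e'\|^2/\gamma$. Given the past, it follows that

$$\mathbb E\|d_{k+1}\|^2\le\|d_k\|^2-\eta(1-3\eta L)Q_k+3\eta^2LD_0+\eta(\gamma^{-1}+3\eta)\|e-e'\|^2.$$

Sum over $k<K$, and use $\|d_0\|^2\le D_0/\gamma$, $1-3\eta L\ge2/3$ and $3\eta\le1/(3\gamma)$. ∎

The run with $\tilde w'=w^\star$ and $e'=0$ stays at $w^\star$, so the lemma also bounds the error of a single run. The parameters of Algorithm 1 give $\rho_0\le1/8$.

*Proof of Proposition 4.4.* The variance formula for sampling without replacement, together with (5), gives

$$\mathbb E\|e\|^2\le\frac\nu n\sum_i\mathbb E\|\nabla f_i(\tilde w)\|^2\le\nu(4L\varphi_{t-1}+2\sigma^2).$$

Convexity, (5) and Lemma 4.5 give $\varphi_t\le2\rho_0\varphi_{t-1}+2\mathbb E\|e\|^2/\gamma$. Combine the two bounds. ∎

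**Clocks.** Let $Y_i$ count the overwrites of $y_i$ in epochs $1,\dots,T$.

**Lemma 4.6.** *There are universal $C_0,C_1\ge1$ such that an index with period $\ell$ satisfies, for all $t\ge1$ and $q\ge0$,*

$$\mathbb E\,2^{X_q/3}\le11^4,\qquad\mathbb E(Y_i-q)_+\le C_1^j\,2^{T-(q+1)\ell},\qquad\mathbb E\frac{R_{i,t}}{h_{i,t}}\le\frac{C_02^\ell}j.$$

*Proof.* Given the first $q$ rings, the probability that $X_{q+1}=k$ is at most the value $h(x)$ of (3) at $x=k-\frac34X_q$. Hence, for $u>0$,

$$\mathbb E[2^{uX_{q+1}}\mid X_q]\le2^{3uX_q/4}\Big(1+\sum_{x>0}2^{ux}h(x)\Big),$$

where $x$ ranges over a grid of spacing one. The bracket is at most $11$ for $u=1/3$, and at most $8j$ for $u=3/4$. Jensen's inequality and induction give

$$\mathbb E2^{X_q/3}\le11^4,\qquad \mathbb E2^{3X_q/4}\le(8j)^4.$$

Using $h(x)\le j2^{-x}$ again, we get $\Pr(X_q\ge k)\le2j(8j)^42^{-k}$ for $q\ge1$. The event $Y_i\ge q$ implies $X_q\ge q\ell-T-j$. Summing these tail bounds proves the second claim.

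For the third claim, consider a clock time $t'\in(t_q,t_{q+1}]$. There $x>-1$, and the value of $R$ is at most $2^{t'-t_q}=2^{\ell+X_q/4-x}$. Thus

$$R/h\le2^{\ell+X_q/4}\big(2\cdot2^{-x/2}+1/j\big).$$

Averaging over $U$ means averaging over $t'\in\{t,\dots,t+j-1\}$. A fixed $q$ contributes at most $C2^{\ell+X_q/4}$ to the sum over this window. Since $j\le\ell$, it contributes only if $(q+1)\ell\ge t$ and $X_q>(q-1)\ell-t$. By the first claim,

$$\mathbb E\big[2^{X_q/4}\mathbf 1\{X_q>k\}\big]\le C\min\{1,2^{-k/12}\}.$$

The expected contributions therefore sum to at most $C2^\ell$. Divide by $j$. ∎

From now on, let $j\le J$ and set

$$\ell_0=\Big\lfloor\log\frac{jm}{512C_0}\Big\rfloor\ge j.$$

We use only laws of periods with $\ell\ge\ell_0$ and $\mathbb E2^\ell\le2^{\ell_0+1}$. Then $\mathbb E[R_{i,t}/h_{i,t}]\le m/256$. With $\phi_{i,t}=1/\pi_{i,t}-1$, definition (4) yields

$$\mathbb E[\phi_{i,t}R_{i,t}]\le\frac m{256},\qquad\phi_{i,t}R_{i,t}^{1-\beta}\le\frac m{256\,T}\quad\text{always}.\tag{6}$$

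Call all gradient evaluations other than overwrites the *overhead*.

**Lemma 4.7.** *If $T\le y\Lambda+j\log j$ for some $y\in[j,j+1]$, the expected overhead is at most $Cn\Lambda^4m^{-1/y}\le Cn\Lambda^{-5}$.*

*Proof.* Since $\mathbb ER_{i,t}\le m$, Jensen's inequality gives $\mathbb E(\pi_{i,t}-h_{i,t})\le256Tm^{-\beta}$. The inner loops cost at most $2KT\le CnT/m$. The total is thus at most $CnT^2m^{-\beta}$.

Now $T\le\Lambda^2$, and

$$\frac{\Lambda^2}T\ge\frac\Lambda y-\frac{j\log j}{y^2}\ge\frac\Lambda y-1.$$

Hence $m^{-\beta}\le2m^{-1/y}$. Finally, $y\le J+1$ gives $m^{-1/y}\le\Lambda^{-9}$. ∎

**Outer loop.** The difficulty here is that $D$ controls gradient differences only on average over all indices. The surrogate weights old entries heavily, and the set of old entries is correlated with the iterates. We handle this by proving convergence and stability in one induction.

**Lemma 4.8.** *Suppose the input of Algorithm 1 is independent of its random choices and satisfies*

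$$\mathbb E\,D(\tilde w_1,w^\star)\le\frac{\sigma^2}{2L},\qquad\frac1n\sum_i\mathbb E\|y_i-\nabla f_i(w^\star)\|^2\le\sigma^2.\tag{7}$$

*Then, without redrawing, $\mathbb E\,Q(\tilde w_t,w^\star)\le2^{-t}\sigma^2/L$ for $2\le t\le T+1$.*

*Proof.* Rescale so that $L=\sigma=1$. Let $\tilde w_t^{(i)}$ be the run in which the schedule of $i$ is replaced by an independent copy, with all other randomness shared. This run has the same law as the original and is independent of the original schedule of $i$. Put

$$B_t=\frac\kappa n\sum_i\mathbb E\,D(\tilde w_t,\tilde w_t^{(i)}),\qquad\bar B_t=\frac{2^{-(1-\beta)t}}m,\qquad B_0=0.$$

For $t\le T$, the choice of $\beta$ gives $2^{-t}/m\le\bar B_t\le2^{-t}$. We prove by induction that

$$\mathbb ED(\tilde w_t,w^\star)\le2^{-t},\qquad B_t\le\bar B_t.$$

Both hold at $t=1$, since $B_1=0$. Assume that they hold up to some $t\le T$.

*Decoupling.* For $\tau\ge1$, let $\Gamma_{i,\tau}=\|\nabla f_i(\tilde w_\tau)-\nabla f_i(w^\star)\|^2$. Let $\Gamma_{i,0}$ be the squared error of the initial entry $y_i$. Smoothness gives

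$$\Gamma_{i,\tau}\le2\|\nabla f_i(\tilde w^{(i)}_\tau)-\nabla f_i(w^\star)\|^2+2\kappa D(\tilde w_\tau,\tilde w_\tau^{(i)}).$$

Let $\chi\ge0$ be a bounded function of a schedule, with value $\chi_i$ on the schedule of $i$. The first term on the right is independent of $\chi_i$, and so is $\Gamma_{i,0}$. Hence, for $0\le\tau\le t$,

$$\frac1n\sum_i\mathbb E[\chi_i\Gamma_{i,\tau}]\le2\,\mathbb E[\chi]\,2^{-\tau}+2\|\chi\|_\infty B_\tau.\tag{8}$$

Take $\chi_i^t=\phi_{i,t}$, and $\chi_i^\tau=\phi_{i,t}\mathbf 1\{\tau_{i,t}=\tau\}$ for $\tau<t$. By (6) and the induction hypothesis,

$$\sum_{\tau=0}^t\mathbb E[\chi^\tau]2^{-\tau}\le\frac{2m}{256}2^{-t},\qquad\sum_{\tau=1}^t\|\chi^\tau\|_\infty B_\tau\le\frac m{256}\bar B_t.\tag{9}$$

*Convergence.* The surrogate error is $e_t=\frac1n\sum_iZ_i$, where

$$Z_i=\Big(\frac{\mathbf 1\{i\in\mathcal S_t\}}{\pi_{i,t}}-1\Big)\big(\nabla f_i(\tilde w_t)-y_i\big).$$

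Given the past, the $Z_i$ are independent and centered, and the scalar factor has variance $\phi_{i,t}$. By (8) and (9),

$$\kappa\,\mathbb E\|e_t\|^2\le\frac2m\sum_{\tau=0}^t\frac1n\sum_i\mathbb E[\chi_i^\tau\Gamma_{i,\tau}]\le\frac{12}{256}2^{-t}.\tag{10}$$

Lemma 4.5 now gives $\mathbb EQ(\tilde w_{t+1},w^\star)\le(\frac18+\frac{24}{256})2^{-t}\le2^{-t-1}$.

*Stability.* Given the past of both runs, the differences $Z_k-Z_k^{(i)}$ are independent over $k$ and centered. The term $k=i$ has second moment $2\mathbb E\|Z_i\|^2$. For $k\ne i$, the two runs share the schedule and the initial entry, so

$$\mathbb E\|Z_k-Z_k^{(i)}\|^2\le2\sum_{\tau=1}^t\|\chi^\tau\|_\infty\,\mathbb E\|\nabla f_k(\tilde w_\tau)-\nabla f_k(\tilde w_\tau^{(i)})\|^2.$$

Sum over $k$ and $i$, and use (9) and (10):

$$\frac{\kappa^2}n\sum_i\mathbb E\|e_t-e_t^{(i)}\|^2\le\frac{2\kappa}m\mathbb E\|e_t\|^2+\frac2m\sum_{\tau=1}^t\|\chi^\tau\|_\infty B_\tau\le\frac{26}{256}\bar B_t.$$

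Lemma 4.5 gives $B_{t+1}\le(\frac18+\frac{52}{256})\bar B_t\le\frac12\bar B_t\le\bar B_{t+1}$. ∎

**Restarts.** For an integer $j\in[J/4,J]$, a *phase of length $j$* runs Algorithm 1 with all periods equal to $\ell_0$ and with $T=j\ell_0$. It then renews, at $\tilde w_{T+1}$, every entry not overwritten after epoch $T-2j$.

An entry needs this last renewal only if $X_j>j$. By Lemmas 4.6 and 4.7, the expected positive excess of the cost over $jn$ is at most

$$n\big(C2^{-j/3}+C_1^j2^{-\ell_0}+C\Lambda^{-5}\big)\le Cn\Lambda^{-5}.$$

By Markov's inequality, the phase fits in $jn(1+1/\Lambda)$ gradients with probability at least $1/2$. Redraw until it does.

After the phase, every entry is a gradient at some $\tilde w_\tau$ with $\tau>T-2j$. The mean squared error of the table is therefore at most $L\sum_{\tau>T-2j}D(\tilde w_\tau,w^\star)$. By Lemma 4.8, allowing for redrawing, (7) holds again with $\sigma^2$ multiplied by

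$$2^{2j+1-T}\le\big(C/(Jm)\big)^j.$$

Its first inequality holds even with $Q$ in place of $D$.

To begin, spend one pass setting $y_i=\nabla f_i(0)$. By (5), condition (7) holds with $\sigma^2=4L(F(0)-F^\star)$. Split $\lfloor P(1-2/\Lambda)\rfloor$ into phase lengths in $[J/4,J]$. Since $P\ge\Lambda$, the total cost is at most $Pn$, and the lengths sum to at least $P(1-3/\Lambda)$. The final expected error is at most

$$2\big(F(0)-F^\star\big)\big(C/(Jm)\big)^{P(1-3/\Lambda)}.$$

As $(Jm)^{3/\Lambda}\le64$, the upper bound follows.

For the converse, apply Theorem 4.2(b) with $j=\lceil P(1+4/\Lambda)\rceil$ and $a=j/\Lambda$. Then $(n-\kappa)(j-a)>Pn$, so

$$\mathcal E(Pn)\ge\Delta\big(c/(m\Lambda)\big)^{P(1+5/\Lambda)}.$$

The factor $(m\Lambda/c)^{5/\Lambda}$ is bounded, which completes the proof. ∎

## 5 Conclusions

A sampled surrogate need not cause an error floor. With staggered renewals, it attains the best possible contraction per pass up to a factor $\log\log(n/\kappa)$, and up to a constant in the ranges of Corollary 4.3.

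Several questions remain. We do not know whether the $\log\log$ factor is necessary, and we do not give matching error bounds for all budgets between $\Lambda^{1/4}$ and $\Lambda$ passes. Unlike CheapSVRG, our scheme stores $n$ gradients. The lower bounds need high dimension. Finally, our constants, including the threshold on $n/\kappa$, are very large, and we make no claim about practical performance.

## Appendix A. Proof of Theorem 4.2(a)

Throughout the appendices, rescale so that $L=\sigma=1$.

**Warm start.** Run CheapSVRG with $s=\lceil64\kappa\rceil$ and the values of $\eta,K$ from Algorithm 1. Proposition 4.4 gives $\varphi_t\le\frac38\varphi_{t-1}+\frac1{16}$. After $C(N_0+\kappa)$ gradients, the expected gap is at most $1/4$. Then (7) holds with the table $y_i=0$.

**Periods.** We let a small fraction of the indices skip one renewal. With probability $32a$, an index is *late* and has period

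$$\ell_1=\ell_0+\lfloor\log(1/(32a))\rfloor.$$

Otherwise its period is $\ell_0$. Thus $\mathbb E2^\ell\le2^{\ell_0+1}$. Set $T=j(\ell_1-C_2)$, where $C_2$ is a large universal integer. By Lemma 4.8, allowing a factor two for redrawing, the expected error is at most $2^{-T}\le(Ca/(jm))^j$.

**Overwrites.** For $C_2$ large enough, Lemma 4.6 gives

$$\Pr(Y_i\ge j\mid i\text{ late})\le(C_12^{-C_2})^j\le\tfrac12,$$

$$\mathbb E(Y_i-j)_+\le(C_12^{-C_2})^ja^{-j}2^{-\ell_0}\le b/16.$$

The number of indices with $Y_i<j$ is binomial, with mean at least $16an\ge16$. By Chebyshev's inequality, it is at least $8an$ with probability at least $3/4$.

**Overhead.** Write $a=m^{-u}$, where $0<u\le1/j$. Lemma 4.7 applies with $y=j(1+u)$. We claim that

$$\Lambda^4m^{-1/y}=o(a+b)\tag{11}$$

uniformly as $m\to\infty$. This is immediate if $a+b\ge1/\Lambda$.

Otherwise $j\le\Lambda^{1/4}$. We have $a+b\ge m^{-\min\{u,1-ju\}}$. The function

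$$u\mapsto\frac1{j(1+u)}-\min\{u,1-ju\}$$

decreases up to $u=1/(j+1)$ and then increases. Its minimum is $\frac1{j(j+1)(j+2)}\ge(j+1)^{-3}$. Hence $\Lambda^4m^{-1/y}/(a+b)\le\Lambda^42^{-\Lambda^{1/4}/8}$, which proves (11).

The expected overhead is therefore at most $n(a+b)/16$. By Markov's inequality, the overhead plus $\sum_i(Y_i-j)_+$ is at most $n(a+2b)/4$ with probability at least $3/4$. With probability at least $1/2$, Algorithm 1 thus costs at most $n(j-7a+b/2)$. Redraw until this holds. By (11), the term $C\kappa=Cn/m$ from the warm start is at most $n(a+b)/2$. Adding the costs proves the claim. ∎

## Appendix B. Proof of Theorem 4.2(b)

The hard instance hides independent information in nested balls around its minimizer. An algorithm can enter a ball only after it has located the minimizer to the corresponding accuracy.

### B.1 The instance

Put $H=\lfloor\kappa/6\rfloor$ and $M=\lfloor n/H\rfloor$. Then $H\ge\kappa/12$ and $m\le M\le12m$. We use $H$ independent blocks, each with $M$ components and its own copy of $\mathbb R^d$. The remaining components, fewer than $H$, are zero.

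Fix a smooth radial cutoff $\psi$ with values in $[0,1]$ and a profile independent of $d$. It equals one on the unit ball and vanishes outside the ball of radius two. Let $A\ge8$ be a large universal constant, and put $\lambda=1/(16A)$ and $r_k=\lambda^k$. The *levels* are the integers $-k_-\le k\le k_+$, where

$$k_-=\Big\lfloor\frac{\log\Delta}{2\log(1/\lambda)}\Big\rfloor$$

and $k_+$ is sufficiently large in terms of $j,M,a$.

Within a block, draw independent $\mathcal N(0,I/d)$ vectors $u_k,\zeta_k$ for every level, and $\xi_{i,k}$ for $i\le M$ and levels $k\ge0$. Set $\xi_{i,k}=0$ for $k<0$. Define

$$g_{i,k}=u_k+\xi_{i,k},\qquad x^\star=\frac1M\sum_{i,k}r_kg_{i,k},\qquad z_k=x^\star+r_k\zeta_k,$$

$$G_i(x)=\frac12\|x\|^2-\sum_kr_k\psi_k(x)\langle g_{i,k},x-z_k\rangle,\qquad\psi_k(x)=\psi\Big(\frac{x-z_k}{Ar_k}\Big).$$

The components of block $v$ are $f_i(w)=\frac2{75}G_i(x_v)$, where $x_v=5w_v$ and $w_v$ is the $v$th block of $w$.

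Suppose that all the vectors $u_k,\zeta_k,\xi_{i,k}$ have norm at most two. This has probability tending to one as $d\to\infty$. The following facts then hold.

- The support of $\psi_k$ lies within distance $(2A+2)r_k$ of $x^\star$. On a neighborhood of that support, $\psi_{k'}=1$ for all $k'<k$.
- At any point, at most one level therefore contributes to the Hessian, and its contribution has norm at most $C/A$. Choose $A$ so that $\frac12I\preceq\nabla^2G_i\preceq\frac32I$.
- All cutoffs equal one near $x^\star$. Hence $x^\star$ minimizes $\sum_iG_i$. Moreover, $\|\nabla G_i(x^\star)\|\le4\sum_{k\ge0}r_k\le5$ and $\|x^\star\|\le5r_{-k_-}\le5\sqrt\Delta$.

It follows that each $f_i$ is convex and $1$-smooth, and that $F$ has strong convexity at least $M/(3n)\ge1/(6H)\ge1/\kappa$. Also $\|\nabla f_i(w^\star)\|\le1$ and $F(0)-F^\star\le\Delta$. Thus the instance belongs to $\mathcal F$, and

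$$F(w)-F^\star\ge\frac1{300H}\sum_v\|x_v-x_v^\star\|^2.\tag{12}$$

### B.2 What the queries reveal

Fix an algorithm with budget $N$. We run it against an auxiliary oracle, stopping it after $N$ queries, and show that with high probability this oracle gives the true answers.

Stack the independent Gaussian vectors of a block as the rows of a matrix $\Xi$. Then $x^\star=\Xi^\top\mathbf t$ for a fixed coefficient vector $\mathbf t$. Each query to the block will reveal one linear combination of rows. Let $S$ be the distance from $\mathbf t$ to the span of the coefficient vectors of these combinations so far.

Let $l$ be the smallest level with $r_l\le S$, or $k_+$ if there is none. Initially $S\le2r_{-k_-}$, and $S$ never increases. Therefore $S<r_{l-1}$ always holds.

The oracle discloses all centers $z_k$ with $k\le l$. It answers a query $(i,x)$ using only the levels $k\le l$ of $G_i$. It also reveals

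$$\sum_{k\le l}r_k\psi_k(x)g_{i,k},\tag{13}$$

which is the combination used to update $S$, and the products $\Xi x$ and $\Xi z_k$ for $k\le l$. These data determine both the value and the gradient in the answer.

**Lemma B.1.** *For $d$ large enough, the following hold together with probability at least $1/2$. The norm bounds of B.1 hold, every answer is the true one, and in every block the output $\hat x$ and the final $S$ satisfy*

$$S^2\le r_{k_+}^2+16\lambda^{-2}\|\hat x-x^\star\|^2.\tag{14}$$

*Proof.* Condition on the algorithm's random seed. Every observation has the form $\Xi^\top\mathbf a$ or $\Xi x$, where $\mathbf a$ or $x$ is determined by earlier observations. Let $\mathcal A$ and $\mathcal V$ be the spans of these two kinds of vectors. By successive Gaussian conditioning, $\Xi$ is conditionally distributed as a known matrix plus $\Pi_{\mathcal A^\perp}\Xi'\Pi_{\mathcal V^\perp}$. Here $\Xi'$ is a fresh copy of $\Xi$, and $\Pi$ denotes orthogonal projection.

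Thus $x^\star$ is conditionally Gaussian with covariance $\operatorname{dist}(\mathbf t,\mathcal A)^2\,\Pi_{\mathcal V^\perp}/d$. Moreover, $\dim\mathcal V\le d_0:=N+k_-+k_++1$.

Suppose $S\ge r_l$. Choose a unit vector $\mathbf h$ that is orthogonal to the coefficient vectors of (13), vanishes on the $\zeta$ coordinates, and satisfies $\langle\mathbf h,\mathbf t\rangle=S$. For each $k\le l$, change its $\zeta_k$ coordinate to $-S/r_k$. The result is also orthogonal to the coefficient vectors of the disclosed centers. Hence

$$\operatorname{dist}(\mathbf t,\mathcal A)^2\ge\frac{S^2}{1+2S^2/r_l^2}\ge\frac{r_l^2}3.$$

A noncentral chi-squared variable stochastically dominates the central one. For any $x$ determined by the history, we therefore have, conditionally,

$$\Pr\big(\|x-x^\star\|\le r_l/4\big)\le\Pr\big(\chi^2_{d-d_0}\le3d/16\big)\longrightarrow0\qquad(d\to\infty).$$

Take a union bound over the $N$ queries and the $H$ output blocks. Since $(2A+2)r_{l+1}\le r_l/4$, every query then misses the supports of the omitted levels, so its answer is correct. At the output, either $S<r_{k_+}$ or $\|\hat x-x^\star\|>r_l/4>\lambda S/4$. This gives (14). ∎

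### B.3 Counting queries in one block

Fix an outcome as in Lemma B.1. The *depth* of a query is the largest $k\le l$ with $\psi_k(x)>0$, or $-\infty$ if there is none. A *visit* is a query of depth at least zero. The definitions give two rules.

- **(R1)** Just before a query of depth at least $k$, we have $S<r_{k-1}$.
- **(R2)** If $\mathbf h\neq0$ is orthogonal to the coefficient vectors of all past combinations (13), then $S\ge\langle\mathbf h,\mathbf t\rangle/\|\mathbf h\|$.

The first lemma shows that most components need many visits.

**Lemma B.2.** *Let $1\le q\le j$ and $\alpha>0$. If $S^2\le(\lambda^4\alpha/(jM))^q$ at some time, then the numbers $n_i$ of visits so far satisfy $\sum_i(q-n_i)_+\le\alpha M$.*

*Proof.* Put $\nu=\frac1q\sum_i(q-n_i)_+$. We may assume $\nu>0$, so that $1/j\le\nu\le M$.

Suppose at least $\nu$ components have had no query of depth at least $k$, where $k\ge0$. Applying (R2) to the indicator of their $\xi_{i,k}$ coordinates gives

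$$S\ge r_k\sqrt\nu/M.\tag{15}$$

Let $p\ge1$ be the least integer with $\lambda^{p-1}\le\sqrt\nu/M$. Then $\lambda^p>\lambda^2\sqrt\nu/M$.

Assume for contradiction that $S<r_{qp-1}$. For each $k=0,\dots,q-1$, consider the first time at which $S<r_{(k+1)p-1}$. By (15), fewer than $\nu$ components then lack a query of depth at least $kp$. By (R1), no query so far has had depth at least $(k+1)p$.

Each of the $q$ disjoint depth ranges $[kp,(k+1)p)$ is therefore missed by fewer than $\nu$ components. This gives $\sum_i(q-n_i)_+<q\nu$, a contradiction.

Hence $S^2\ge r_{qp-1}^2\ge(\lambda^4\nu/M^2)^q$. The hypothesis now gives $\nu\le\alpha M/j$, and the claim follows. ∎

The second lemma shows that some components need a further visit. A single deep query cannot separate the shared vector at a deep level from the component's own vector at a shallower level.

**Lemma B.3.** *If $\alpha\ge M^{-1/j}$ and the final $S$ satisfies $S^2\le(\lambda^4\alpha/(jM))^j$, then the number of visits is at least*

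$$M(j-4\alpha)+\frac{\lambda^4}4(4\alpha)^{-j}.$$

*Proof.* The claim is trivial for $\alpha\ge j$, so assume $\alpha<j$. Let $W$ count the components with more than $j$ visits. By Lemma B.2, there are at least $M(j-\alpha)+W$ visits. It suffices to show that

$$W+3\alpha M\ge\frac{\lambda^4}4(4\alpha)^{-j}.\tag{16}$$

Let $k_1,k_2$ be the least integers with

$$r_{k_1-1}^2\le\Big(\frac{\lambda^4\alpha}{jM}\Big)^{j-1},\qquad r_{k_2-1}^2\le\Big(\frac{\lambda^4}{4jM}\Big)^j.$$

Both are positive. By minimality, $r_{k_1}^2$ and $r_{k_2}^2$ exceed $\lambda^4$ times the respective right sides. Therefore

$$\frac{r_{k_2}^2}{r_{k_1}^2}<\frac1{M\alpha^{j-1}}\le\min\{1,\alpha\},\tag{17}$$

and in particular $k_1<k_2$.

Let $\mathcal D$ be the set of components with a query of depth at least $k_2$. Just before the first such query, all but at most $M/4$ components already have $j$ visits, by (R1) and Lemma B.2. If $|\mathcal D|\ge M/2$, then $W\ge M/4\ge\alpha^{-j}/4$, and (16) follows. Assume from now on that $|\mathcal D|<M/2$.

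Call a component *repeated* if it has two or more queries of depth at least $k_1$. At most $W+\alpha M$ components are repeated. For $j=1$ this is immediate. For $j\ge2$, Lemma B.2 shows that all but at most $\alpha M$ components have $j-1$ visits before the first query of depth at least $k_1$.

Define $\mathbf h$ as follows, with all unspecified coordinates zero.

- Its $u_{k_2}$ coordinate is $1$.
- For each repeated $i\in\mathcal D$, its $\xi_{i,k_2}$ coordinate is $-1$.
- Every other $i\in\mathcal D$ has exactly one query $x$ of depth at least $k_1$, and there $\psi_{k_1}(x)=1$. Set the $\xi_{i,k_1}$ coordinate to $-\psi_{k_2}(x)r_{k_2}/r_{k_1}$.

This vector is orthogonal to the coefficient vector of every combination (13). For $i\notin\mathcal D$, no query involves level $k_2$. For repeated $i\in\mathcal D$, the two coordinates of $g_{i,k_2}$ cancel. For the remaining $i$, levels $k_1$ and $k_2$ cancel in the only query that involves either.

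Each $i\notin\mathcal D$ contributes $r_{k_2}/M$ to $\langle\mathbf h,\mathbf t\rangle$, and the other contributions are nonnegative. Thus $\langle\mathbf h,\mathbf t\rangle\ge r_{k_2}/2$. By (17) and $\alpha M\ge1$,

$$\|\mathbf h\|^2\le1+(W+\alpha M)+\alpha M\le W+3\alpha M.$$

Rule (R2) gives $W+3\alpha M\ge r_{k_2}^2/(4S^2)$, which implies (16). ∎

### B.4 Summing over blocks

Put $\alpha_0=\lambda^4a/384$ and $e_0=(\lambda^4\alpha_0/(jM))^j$. Take $k_+$ large enough that $r_{k_+}^2\le e_0$.

Suppose the algorithm has expected error at most $\epsilon=(ca/(jm))^j$ on $\mathcal F$. Some outcome in the event of Lemma B.1 then has error at most $2\epsilon$. For this outcome and each block $v$, define $e_v$ and $\alpha_v\ge\alpha_0$ by

$$e_v=e_0+16\lambda^{-2}\|\hat x_v-x_v^\star\|^2=\big(\lambda^4\alpha_v/(jM)\big)^j.$$

By (14), the final $S^2$ of block $v$ is at most $e_v$. By (12), the mean of the $e_v$ is at most $e_0+9600\lambda^{-2}\epsilon$. This is at most $2e_0$ if $c$ is a small enough universal constant. Jensen's inequality gives

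$$\frac1H\sum_v\alpha_v\le2\alpha_0,\qquad\frac1H\sum_v\alpha_v^{-j}\ge(2\alpha_0)^{-j}.$$

By Lemma B.2, the number of visits is at least $HM(j-2\alpha_0)\ge(n-\kappa)(j-a)$. This proves the first claim.

Now let $384\lambda^{-4}m^{-1/j}\le a\le1$. Lemma B.3 applies in every block, so the number of visits is at least

$$HM(j-8\alpha_0)+H\frac{\lambda^4}4(8\alpha_0)^{-j}\ge n\Big(j-\frac a2+b\Big)-jH.$$

It remains to count queries of negative depth. Until a block receives a query of depth at least $k$, rule (R2) applied to the $u_k$ coordinate gives $S\ge r_k$. By (R1), the first such query has depth exactly $k$. A block ending with $S<1$ has therefore received at least $k_-$ queries of negative depth. In total there are at least

$$\sum_vk_-(1-e_v)\ge Hk_-/2\ge cN_0-H$$

such queries.

Finally, the range of $a$ forces $j\le\Lambda$, and hence $j/m\le m^{-1/j}\le a$. Thus $(j+1)H\le j\kappa/3\le an/2$. Adding the two counts gives $N\ge n(j-a+b)+cN_0$. ∎

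## Appendix C. Proof of Corollary 4.3

We use $j!=\Theta(1)^jj^j$ throughout.

**Part (a).** The lower bound is the first claim of Theorem 4.2(b) with $a=1/4$. It is valid for all $j<m/4$.

For $j\ge2$, the upper bound is Theorem 4.2(a) with $j-1$ in place of $j$ and with $b=1/4$.

For $j=1$, continue the warm start with batch sizes $s_t=2^t\lceil64\kappa\rceil$. Proposition 4.4 gives $\varphi_t\le\frac38\varphi_{t-1}+2^{-t}/16$, so $\varphi_t\le2^{-t}/4$. The additional cost is $O(\kappa2^t)$. A budget of $n/2$ therefore gives error $O(1/m)$.

**Part (b).** In the three cases, let $a_\theta$ be $|\theta|$, $\omega$ and $(m\theta)^{-1/j}$, respectively. Then $a_\theta\ge m^{-1/j}$, and the claim is that

$$\mathcal E((j+\theta)n)=\big(\Theta(1)a_\theta/(jm)\big)^j.$$

Put $\Psi(a)=1/(ma^j)-a$. This function decreases and vanishes at $\omega$. Since $N_0/n\le m^{-1/2}\le\omega$, the warm-start term of Theorem 4.2(a) is at most $C_3\omega n$ for a universal $C_3\ge1$. For a large universal $C_4$,

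$$\Psi(C_4a_\theta)+C_3\omega\le\theta<\Psi(a_\theta/C_4).$$

For $\theta\le\omega$, both inequalities follow by substitution. For $\theta\ge\omega$, the right inequality follows from $\Psi(a_\theta/C_4)\ge C_4\theta-\omega$. The left one follows from $\Psi(C_4a_\theta)\le\theta/2-C_4a_\theta$, because either $\theta\ge2C_3\omega$ or $a_\theta\ge\omega/(2C_3)$.

If $C_4a_\theta\le1/32$, Theorem 4.2(a) with $a=C_4a_\theta$ gives the upper bound. Otherwise $a_\theta=\Theta(1)$, and the upper bound of part (a) at $(j-\frac12)n$ suffices.

If $a_\theta/C_4\ge Cm^{-1/j}$, Theorem 4.2(b) with $a=a_\theta/C_4$ gives the lower bound. Otherwise $a_\theta^j=\Theta(1)^j/m$, and the lower bound of part (a) at $(j+\frac12)n$ suffices. ∎
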